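# Nonparametric instrumental regression without completeness: polynomial rates under a random-coefficient first stage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonparametric instrumental regression when every unit responds linearly to the instrument, with its own intercept and slope. The conditional expectation operator then need not be injective, and in general there is no control function. We assume that the coefficients are bounded, that each slope is either zero or above a positive constant, and that the instrument satisfies a rank condition.

We show that an instrument ranging over an arbitrarily short interval identifies the structural function, and that this identification is Hölder stable. An estimator combining a convex program with model selection attains the risk $n^{-2p/(2p+1)}+n^{-\kappa}$ for some $\kappa>0$, uniformly over the law of the coefficients and without knowledge of the smoothness $p$. When the relative spread $\delta$ of the non-zero slopes is below a positive threshold, the minimax rate is exactly that of regression without endogeneity. For instruments of short range, lower bounds show that such a threshold is necessary and that $1-\kappa$ is of order $1/\log(1/\delta)$. If the slopes may accumulate at zero, no polynomial rate is possible.

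*Keywords:* instrumental variables, random coefficients, completeness, minimax theory, model selection.

## 1 Instrumental regression with a heterogeneous first stage

In nonparametric instrumental regression, a response $Y$ depends on an endogenous regressor $Z$ through
$$Y=\varphi(Z)+U,\tag{1.1a}$$
and an instrument $W$ satisfies $\mathbf E[U|W]=0$ (Newey and Powell, 2003). The structural function $\varphi$ is recovered by inverting the operator $Th:=\mathbf E[h(Z)|W]$. This requires $T$ to be injective, a property known as completeness which cannot be tested (Canay, Santos and Shaikh, 2013). Even under completeness, the optimal rate is logarithmic when $T$ is infinitely smoothing.

Minimax rates were obtained by Hall and Horowitz (2005) and Chen and Reiß (2011). Johannes and Schwarz (2010) attain them by model selection when $T$ is diagonal in the trigonometric basis, and ask what can be done when the eigenfunctions are unknown. Later results dispense with known eigenfunctions (e.g. Asin and Johannes, 2016; Chen, Christensen and Kankanala, 2021; Meunier et al., 2024). Their rates still rest on a lower bound for $T$, in the form of a link condition or a measure of ill-posedness.

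Two features of the paper by Johannes and Schwarz suggest another route. First, the leading example of their diagonal operator is the shift $Z=A+W$ modulo one, in which all units respond alike. Second, their least favourable error has the form $U=V-\varphi(Z)+(T\varphi)(W)$, so it involves the instrument directly. It is natural to ask what happens if the units respond differently, while the instrument has no direct influence on the error. We therefore consider
$$Z=A+BW,\qquad (A,B)\text{ independent of }W,\qquad \mathbf E[U|A,B,W]=\mathbf E[U|A,B],\qquad \mathbf EU=0.\tag{1.1b}$$
The coefficients $(A,B)$ are unobserved and may depend on $U$ in any way. These conditions imply $\mathbf E[U|W]=0$.

Neither of the two established approaches covers this model. Completeness fails in the simplest examples: if $A$ is uniform on $[-R,R]$ and independent of $B$, then $T$ annihilates every $2R$-periodic function with mean zero. The control function approach needs a first stage that is monotone in a scalar unobservable (Newey, Powell and Vella, 1999; Florens et al., 2008; Imbens and Newey, 2009). So do the results for instruments with small support by Torgovitsky (2015), D'Haultfœuille and Février (2015) and Sunada (2026). Kasy (2011) showed that a generic random-coefficient first stage admits no control function.

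Related work points to further obstacles. With random coefficients in both equations, even the mean effect is unidentified (Hoderlein, Holzmann and Meister, 2017). Gautier and Hoderlein (2011) obtain positive results, but for a binary treatment. When $W$ has limited range, estimating the law of $(A,B)$ is itself severely ill-posed (Gaillac and Gautier, 2022).

Our approach does not estimate that law. A unit with $B\neq0$ reaches the level $z$ at the instrument value $(z-A)/B$. If $W$ ranged over the whole line, we could integrate over all these values. The same population would then be seen at every level, and confounding would only contribute a constant. Large-support arguments of this kind appear in Kasy (2014) and its corrigendum. With a short range, we miss the units that reach $z$ only at larger or smaller instrument values. But at the lowest level there are no units of the first kind, and at the highest level there are none of the second. We show that the resulting control over the two missing groups propagates through all levels, at the cost of a Hölder exponent.

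The main result is a polynomial risk bound that uses neither completeness nor a link condition. For sufficiently small but fixed slope heterogeneity, it equals the regression rate $n^{-2p/(2p+1)}$, with no logarithmic loss for adaptation. An unknown and arbitrarily confounded part of the population may ignore the instrument altogether. To our knowledge, no rate of convergence for $\varphi$ was previously available in this model without completeness.

Section 2 contains the lower bounds and the stability theorem. Section 3 constructs the estimator and bounds its risk. Proofs and auxiliary results are collected in the appendix.

## 2 Minimax theory and stability

### 2.1 Basic model assumptions

Unless stated otherwise, $W$ is uniform on $[-1,1]$. Any known density bounded below on this interval reduces to that case by rejection sampling. For constants $R\ge1$ and $0<\delta<1$, let
$$J:=[-R,R],\qquad \mathcal B_\delta:=\{b>0:|b^{-1}-1|\le\delta\}.$$
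We suppose that $(A,B)$ takes values in a set $\Theta$, and treat two cases together.

- **[fc]** Full compliance: $\Theta=J\times\mathcal B_\delta$.
- **[pc]** Partial compliance: $\Theta=J\times(\{0\}\cup\mathcal B_\delta)$.

After affine changes of $W$ and $Z$, this covers any interval of instrument values, any bounded intercept, and any range $[b_-,b_+]\subset(0,\infty)$ of non-zero slopes. Then $\delta=(b_+-b_-)/(b_++b_-)$, and an instrument of short range corresponds to a large $R$. Put $\bar R:=R+1+(1-\delta)^{-1}$ and $\bar J:=[-\bar R,\bar R]$, so that $|Z|\le\bar R-1$.

**Notation.** We write $\|f\|_{C^r}:=\max_{j\le r}\sup|f^{(j)}|$, and $\|\nu\|$ for the total variation of a signed measure $\nu$ on $\Theta$. For a bounded function $\chi$, define
$$\nu[\chi](z):=\int_{\{b\ne0\}}\frac1b\,\chi\Big(\frac{z-a}{b}\Big)\,\nu(da,db).$$
Then $\|\nu[\chi]\|_{C^r}\le2^{r+1}\|\nu\|\|\chi\|_{C^r}$, and $\nu[1]$ does not depend on $z$.

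We call $\chi$ *admissible* if $\chi\in C_c^\infty(-1,1)$ and, in case [pc], also $\int\chi=0$. For admissible $\chi$ and bounded $g$, a change of variables gives
$$\iint g(a+bw)\chi(w)\,dw\,\nu(da,db)=\int g(z)\,\nu[\chi](z)\,dz,\tag{2.1}$$
since points with $b=0$ contribute nothing. Let $P$ be the law of $(A,B)$ and let $Q(\cdot):=\mathbf E[U\,\mathbf 1\{(A,B)\in\cdot\}]$. By (1.1a–b) and (2.1),
$$2\mathbf E[g(Z)\chi(W)]=\int g\,P[\chi],\qquad 2\mathbf E[Yg(Z)\chi(W)]=\int g\,\big(\varphi P[\chi]+Q[\chi]\big).\tag{2.2}$$

Fix admissible functions $f_1,\dots,f_q$ supported in $[-\frac12,\frac12]$ with $\|f_l\|_{C^1}\le1$, and a constant $c_0\in(0,1]$.

**Assumption 2.1.** For all $z\in J$ we have $\max_{l}|P[f_l](z)|\ge c_0$.

By (2.2), this rank condition concerns only the law of $(Z,W)$. In case [fc] it holds for some $c_0$ whenever $A$ has support $J$: take any $f_1\ge0$ with $f_1(0)>0$. In case [pc], suppose that $Z$ has a continuous conditional density given $W=w$ which, for each $z\in J$, is not constant in $w\in[-\frac12,\frac12]$. Then suitable $f_1,\dots,f_q$ and $c_0$ exist by compactness. The law $P$ need not have a density.

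**Regularity conditions.** For $p\ge1$, let $\mathcal W_p^\rho$ consist of the restrictions to $\bar J$ of functions whose Sobolev norm in $H^p(\mathbb R)$ is at most $\rho$. Every $h\in\mathcal W_p^\rho\subset\mathcal W_1^\rho$ satisfies $\|h\|_\infty\le\rho$ and $\|h'\|_{L^2}\le\rho$.

Let $\mathcal P_p$ be the class of all models (1.1a–b) with $(A,B)\in\Theta$ such that Assumption 2.1 holds, $\varphi\in\mathcal W_p^\rho$, $\mathbf EU^4\le\sigma^4$, and $Z$ has a density bounded by $\tau\ge1$. The last condition is automatic in case [fc]. Effects of $Z$ are differences of values of $\varphi$, so we use the loss
$$\|h\|_\circ^2:=\min_{c\in\mathbb R}\int_J(h-c)^2 .$$
The level of $\varphi$ is treated in Remark 3.3. For an iid. sample of $(Y,Z,W)$ of size $n\ge2$, the minimax risk is
$$\mathcal R_n^*:=\inf_{\tilde\varphi}\sup_{\mathcal P_p}\mathbf E\|\tilde\varphi-\varphi\|_\circ^2.$$

### 2.2 Complexity of the problem: lower bounds

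The lower bounds hold even if the law $P$ is known and the instrument is fully independent. Let $\mathcal R_n(P)$ denote the minimax risk for fixed $P$, over all $\varphi\in\mathcal W_p^\rho$ and all centred $U$ such that $\mathbf EU^4\le\sigma^4$ and $(U,A,B)$ is independent of $W$.

**Theorem 2.2.** *The following bounds hold with constants $c>0$ not depending on $n$.*

*(i) If $Z$ has a bounded density, then $\mathcal R_n(P)\ge c\,n^{-2p/(2p+1)}$.*

*(ii) Let $R>11$ and $\delta\le1/2$, and let $P$ be uniform on $J\times\mathcal B_\delta$. Then for every $p$,*
$$\mathcal R_n(P)\ge c\,n^{-\kappa_1},\qquad \kappa_1:=1-\frac{\log(R/11)}{\log(6R/(11\delta))}.$$

*(iii) Let $R>11$ and let $P$ be uniform on $J\times[0,2]$. Then $\mathcal R_n(P)\ge c\,n^{-\kappa}$ for every $p$ and every $\kappa>0$.*

Part (iii) shows that the gap between zero and the other slopes cannot simply be dropped. The next assertion shows that linearity cannot be replaced by smoothness and monotonicity of the individual responses.

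**Proposition 2.3.** *For every $\delta\in(0,1)$ there are two models $Y=\varphi(Z)+U$, $Z=\zeta(W;U,V)$ with the same law of $(Y,Z,W)$ whose structural functions differ by a non-constant function. In both, $(U,V)$ is independent of $W$, $\mathbf EU=0$, $\zeta(0;U,V)$ is uniform on $J$, and each $\zeta(\cdot\,;u,v)$ is real analytic with derivative in $\mathcal B_\delta$.*

### 2.3 Hölder stability and identification

Suppose that two models produce nearly the same observations. Let $h$ be the difference of their structural functions and $\mu$ the opposite difference of their measures $Q$. In view of (2.2), $\mu[\chi]$ is then close to $hP[\chi]$ in a weak sense. The following theorem, on which everything else rests, says that this happens only if $\mu$ acts almost like a constant multiple of $P$.

**Theorem 2.4.** *There is $\kappa_0=\kappa_0(R,\delta,c_0)\in(0,1)$ with the following property. Let $P$ satisfy Assumption 2.1, let $\mu$ be a signed measure on $\Theta$ with $\|\mu\|\le1$, and let $h$ be bounded and measurable on $\bar J$. Suppose that for some $\varepsilon\ge0$,*
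$$\Big|\int g\,\big(\mu[\chi]-hP[\chi]\big)\Big|\le\varepsilon\,\|g\|_{C^1}\|\chi\|_{C^1}\quad\text{for all } g\in C^1_c(\mathbb R)\text{ and all admissible }\chi.\tag{2.3}$$
*Then, with $c_\mu:=\mu[1]/P[1]$, we have for every $0<\kappa<\kappa_0$*
$$\max_l\,\sup_J\big|\mu[f_l]-c_\mu P[f_l]\big|\le C\varepsilon^{\kappa},$$
*where $C$ depends only on $\kappa,R,\delta,c_0$ and the $f_l$. If $\delta<c_0/(96R)$, one can take*
$$\kappa_0=1-\frac{\log(96R)}{\log(1/\delta)}.\tag{2.4}$$

**Remark 2.5.** The proof is a propagation-of-smallness argument in the spirit of John's (1960) quantitative Holmgren theorem. Holmgren's method was applied to Radon transforms by Boman and Quinto (1987), and the cut-off functions we use are those of Ehrenpreis (see Hörmander, 1983, Chapter 1). The difficulty here is the unknown multiplier $h$, on which no regularity is imposed. We eliminate it by cross-multiplication, and use test functions that travel with a typical unit, so that only the spread $\delta$ enters their derivatives. □

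For $\varepsilon=0$ we obtain identification, and the law of $W$ may then be arbitrary.

**Corollary 2.6.** *Let the support of $W$ contain $[-1,1]$. Consider two models (1.1a–b) with coefficients in $\Theta$ and continuous structural functions. If they give the same law of $(Y,Z,W)$ and Assumption 2.1 holds, then the structural functions coincide on the whole support of $Z$.*

In particular, let the slopes lie in a compact subset of $(0,\infty)$, and let $w_0$ be an interior point of the support of $W$. Then $\varphi$ is identified as soon as the support of $A+Bw_0$ is a non-degenerate compact interval.

## 3 Adaptive estimation

Put $t_l:=P[f_l]$ and $m_l:=\varphi\,t_l+Q[f_l]$. By (2.2), both functions can be estimated directly, like densities. The inverse problem is confined to the smooth functions $Q[f_l]$, where Theorem 2.4 applies. This leads to an estimator in three steps.

**Step 1: the confounding term.** For $(x,y)\in\bar J\times[-1,1]$, let
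$$\hat S_h(x,y):=\frac2n\sum_{i=1}^n\big(Y_i-h(Z_i)\big)\mathbf 1\{Z_i\le x,\,W_i\le y\},\qquad S^\nu(x,y):=\int\!\!\int_{-1}^y\mathbf 1\{a+bw\le x\}\,dw\,\nu(da,db).$$
Let $(\hat h,\hat Q)$ minimise $\|\hat S_h-S^\nu\|_{L^2}$, up to $n^{-1/2}$, over $h\in\mathcal W_1^\rho$ and signed measures $\nu$ on $\Theta$ with $\|\nu\|\le\sigma$. This is a convex problem, with a criterion of the type used by Domínguez and Lobato (2004). The tolerance allows a measurable choice from a countable set.

**Step 2: the functions $t_l$ and $m_l$.** Let $\{e_j\}$ be the trigonometric basis of $L^2(\bar J)$. Given variables $\xi_1,\dots,\xi_n$, define
$$\hat s_k:=\sum_{j=1}^{2k+1}\Big(\frac1n\sum_{i=1}^n\xi_ie_j(Z_i)\Big)e_j,\qquad \hat k:=\operatorname*{argmin}_{k\in\{1,2,4,\dots\},\ k\le n}\Big\{-\|\hat s_k\|_{L^2}^2+16(1+\rho+\sigma)^2\frac kn\Big\}.\tag{3.1}$$
Let $\hat t_l$ and $\hat m_l$ be the estimator $\hat s_{\hat k}$ computed from $\xi_i=2f_l(W_i)$ and $\xi_i=2Y_if_l(W_i)$, respectively. This is a penalised contrast as in Barron, Birgé and Massart (1999) and Johannes and Schwarz (2010). It needs no knowledge of eigenfunctions here, because the $\hat s_k$ are nested orthogonal projections.

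**Step 3: the structural function.** With $x_{\max}:=\rho+4\sigma/c_0$, set for $z\in J$
$$\hat\varphi(z):=\operatorname*{argmin}_{|x|\le x_{\max}}\ \sum_{l=1}^q\big(\hat m_l(z)-\hat Q[f_l](z)-x\,\hat t_l(z)\big)^2,$$
taking $0$ if all $\hat t_l(z)$ vanish.

The procedure uses the bounds $R,\delta,\rho,\sigma,c_0$. It uses neither $p$ nor any further information on $P$ or $T$.

**Theorem 3.1.** *In both cases [fc] and [pc], for every $p\ge1$ and $0<\kappa<\kappa_0$ there is a constant $C$ such that for all $n\ge 2$*
$$\sup_{\mathcal P_p}\mathbf E\|\hat\varphi-\varphi\|_\circ^2\le C\big(n^{-2p/(2p+1)}+n^{-\kappa}\big).$$

The exponent (2.4) exceeds $2p/(2p+1)$ precisely when $\delta<(96R)^{-(2p+1)}$. Together with Theorem 2.2 (i), this gives the exact minimax rate.

**Corollary 3.2.** *If $\mathcal P_p$ is non-empty and $\delta<\min\{c_0/(96R),\,(96R)^{-(2p+1)}\}$, then $\mathcal R_n^*\asymp n^{-2p/(2p+1)}$, and $\hat\varphi$ attains this rate.*

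The spread $\delta$ is fixed here and does not shrink with $n$.

**Remark 3.3.** Suppose that $|A|\le R-\eta$ for some $\eta\in(0,1]$. Then $Z\in J$ whenever $|W|\le\eta':=\eta(1-\delta)$. Add to $\hat\varphi$ the mean of $(Y-\hat\varphi(Z))\mathbf 1\{|W|\le\eta'\}/\eta'$ over an independent half of the sample. Given $\hat\varphi$, this correction has variance $O(1/n)$, and its expectation is an average of $\varphi-\hat\varphi$ with respect to a bounded density on $J$. Hence the corrected estimator satisfies the bound of Theorem 3.1 in the ordinary $L^2(J)$ norm. □

### 3.1 Illustration: how much heterogeneity is free?

Consider case [fc] with $R>11$ and $\delta\le1/2$. Take a single even function $f_1\ge0$ with $\int f_1=1/5$, and let $(96R)^{-2}\le c_0\le(20R)^{-1}$. The uniform law on $J\times\mathcal B_\delta$ satisfies $P[f_1]\ge(4R)^{-1}\int f_1\ge c_0$ on $J$. It therefore occurs in $\mathcal P_p$, although its operator $T$ has an infinite-dimensional null space. Corollary 3.2 and Theorem 2.2 (ii) give the following.

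**Proposition 3.4.** *In this setting:*

- *if $\delta<(96R)^{-(2p+1)}$, the minimax rate is $n^{-2p/(2p+1)}$;*
- *if $\delta>6\,(R/11)^{-2p}$, the minimax risk exceeds $n^{-2p/(2p+1)}$ by a positive power of $n$, but it still decreases polynomially.*

For fixed $R$ and $\delta\to0$, the two exponents satisfy
$$(1-\kappa_0)\log(1/\delta)=\log R+\log96,\qquad (1-\kappa_1)\log(1/\delta)\to\log R-\log 11 .$$
In this model, the ratio $\log R/\log(1/\delta)$ thus takes over the role usually played by the decay of the singular values of $T$.

## 4 Conclusion

A bounded random-coefficient first stage whose non-zero slopes stay above a positive constant can replace both completeness and the link condition. Under a rank condition, the structural function is identified from an arbitrarily short range of the instrument and can be estimated at a polynomial rate. If the non-zero slopes are close enough to each other, endogeneity costs nothing in the rate.

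We have not determined the exact exponent above the threshold. The numerical constants are conservative, and for general $\delta$ the proof gives a very small $\kappa_0$. Adaptation to $\delta$, an unknown law of $W$ and unbounded intercepts are also left open.

## A Proofs

### Lower bounds

*Proof of Theorem 2.2.* (i) Take $U$ Gaussian and independent of $(A,B,W)$. This is nonparametric regression with a bounded design density, and the usual hypercube of disjoint bumps gives the bound (Tsybakov, 2009, Chapter 2). We choose bumps in $J$ with integral zero, so that $\|\cdot\|_\circ$ agrees with the $L^2(J)$ norm on their span.

(ii) Apply Lemma B.2 with $[b_-,b_+]=\mathcal B_\delta$. Here $b_+\le2$ and $b_+/(b_+-b_-)\le3/(4\delta)$. Since $N^{1/N}<1.45$, we get $\Lambda_N\le(6/\delta)^N$. Moreover $2eb_+\le11$. The conditions of the lemma hold for
$$\alpha=c_1(\delta/6)^N,\qquad N=\Big\lceil\frac{\log n}{2\log(6R/(11\delta))}\Big\rceil,$$
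and then $\alpha^2\ge c_1^2(\delta/6)^2n^{-\kappa_1}$.

(iii) Fix $N$ and apply Lemma B.2 with $b_-=0$ and $b_+=n^{-1/(2N+2)}$. Then $\Lambda_N=2N(2e)^N/b_+$, and $\alpha=c_1/\Lambda_N$ satisfies both conditions. The risk is therefore at least a constant times $n^{-1/(N+1)}$, and $N$ is arbitrary. □

*Proof of Proposition 2.3.* Let $\psi(u)=1/(\pi\cosh u)$. Take $Y$, $A$ and $W$ independent, with $Y$ of density $\psi$ and $A$ uniform on $J$, and put $Z=A+W$. This is the first model, with structural function $0$ and $(U,V)=(Y,A)$.

For the second, let $h(z)=\alpha\sin(\pi z/R)$ and $U=Y-h(Z)$. Given $W=w$, the pair $(U,Z)$ has density $\psi(u+h(z))/(2R)$ on $|z-w|\le R$. By periodicity, $U$ is centred and independent of $W$. Let $V$ be the conditional distribution function of $Z$ given $(U,W)$, evaluated at $Z$. It is uniform and independent of $(U,W)$, so $(U,V)$ is independent of $W$. We have $Z=\zeta(W;U,V)$, where $\zeta$ solves
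$$\int_{w-R}^{\zeta}\psi(u+h(z))\,dz=v\int_J\psi(u+h(z))\,dz .$$
Hence $\zeta$ is analytic in $w$, with $\partial_w\zeta=\psi(u+h(w-R))/\psi(u+h(\zeta))\in[e^{-2\alpha},e^{2\alpha}]$. This interval lies in $\mathcal B_\delta$ for small $\alpha>0$. □

### Stability and identification

*Proof of Theorem 2.4.* It suffices to treat $0<\varepsilon\le1$. Fix an integer $r\ge1$ and put $\varepsilon_1:=\varepsilon^{r/(r+2)}$. Constants $C$ depend only on $r,R,\delta,c_0$ and the $f_l$. They never depend on the integer $N$ introduced below.

*Step 1: elimination of $h$.* For admissible $\chi$, let
$$K_l:=\mu[\chi]P[f_l]-\mu[f_l]P[\chi]=P[f_l]\big(\mu[\chi]-hP[\chi]\big)-P[\chi]\big(\mu[f_l]-hP[f_l]\big).$$
The first expression gives $\|K_l\|_{C^r}\le C\|\chi\|_{C^r}$. The second and (2.3) give $|\int gK_l|\le C\varepsilon\|g\|_{C^1}\|\chi\|_{C^1}$. Let $g$ be a smooth compactly supported kernel of order $r$, centred at $z$, with bandwidth $\eta=\varepsilon^{1/(r+2)}$. Then
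$$|K_l(z)|\le C(\varepsilon\eta^{-2}+\eta^r)\|\chi\|_{C^r}\le C\varepsilon_1\|\chi\|_{C^r}.$$
On $J$ define, for any bounded $\chi$,
$$\beta:=\frac{\sum_l\mu[f_l]P[f_l]}{\sum_lP[f_l]^2},\qquad D_\chi:=\mu[\chi]-\beta P[\chi].$$
The function $\beta$ is bounded by $C$, and $D_\chi$ is linear in $\chi$. Since $D_\chi=\sum_lP[f_l]K_l/\sum_lP[f_l]^2$, we obtain
$$\sup_J|D_\chi|\le C\varepsilon_1\|\chi\|_{C^r}\quad\text{for admissible }\chi.\tag{A.1}$$

*Step 2: the two unobserved groups.* Fix a smooth, not necessarily monotone function $\chi_+$ which equals $0$ on $(-\infty,\frac14]$, equals $1$ on $[\frac12,\infty)$, and satisfies $\int_{-1}^1\chi_+=1$. Put $\chi_-(w):=\chi_+(-w)$ and $D_\pm:=D_{\chi_\pm}$. The function $1-\chi_+-\chi_-$ is admissible, so (A.1) gives
$$\big|\mu[1]-\beta P[1]\big|\le|D_+|+|D_-|+C\varepsilon_1\quad\text{on }J.\tag{A.2}$$
If $z\le-R+\frac18$, $a\in J$ and $b\in\mathcal B_\delta$, then $(z-a)/b\le\frac14$. Therefore
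$$D_+=0\quad\text{on }[-R,-R+\tfrac18].\tag{A.3}$$

*Step 3: propagation.* Let $0<\Delta\le\frac18$ and $L\ge\Delta$ satisfy $8\delta L\le c_0$ and $33\delta L<1$. Constants may also depend on $\Delta$ and $L$, which are fixed in Step 4. Let $I=[y,y']\subset J$ have length between $\Delta$ and $L$, and put $\omega:=\varepsilon_1+\sup_{[y,y+\Delta]}|D_+|$. We claim that
$$\sup_I|D_+|\le C\omega^{\theta},\qquad\theta:=\frac{\log(1/(33\delta L))}{\log(6/(33\delta\Delta))}\in(0,1).\tag{A.4}$$

Let $N\ge N_0:=\lceil2/c_0^2\rceil$, and let $k:=k_{N,1/4}$ be the law from Lemma B.1 (i). It is symmetric, is carried by $[-\frac14,\frac14]$, and has variance $1/(48N)$. For each point $z_i:=y+i\Delta$ in $I$, choose $l(i)$ with $|P[f_{l(i)}](z_i)|\ge c_0$. For $z\in I$ and $x:=z-z_i$, define the travelling test functions
$$F_{i,z}(w):=(f_{l(i)}*k)(w-x),\qquad G_{i,z}(w):=(\chi_+*k)(w-x)+x\,(\chi_+'*k)(w-x),$$
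and set
$$u_i(z):=\mu[F_{i,z}](z),\quad v_i(z):=P[F_{i,z}](z),\quad \tilde u_i(z):=\mu[G_{i,z}](z),\quad\tilde v_i(z):=P[G_{i,z}](z).$$
In these four integrals, the convolutions are evaluated at
$$\frac{z-a}b-x=\frac{z_i-a}{b}+(b^{-1}-1)\,x,\qquad\text{where }|b^{-1}-1|\le\delta .$$
This has two consequences. First, $|v_i(z)-P[f_{l(i)}](z_i)|\le2\delta L+2(48N)^{-1/2}\le c_0/2$, and so
$$|v_i|\ge c_0/2\quad\text{on all of }I.\tag{A.5}$$
Second, Lemma B.1 (i) gives
$$|u_i^{(j)}|+|v_i^{(j)}|+|\tilde u_i^{(j)}|+|\tilde v_i^{(j)}|\le C(4\delta N)^j\quad\text{on }I,\quad0\le j\le N.\tag{A.6}$$
The factor $x$ in $G_{i,z}$ only affects the constant, because $|x|\le L$ and $j(4\delta N)^{j-1}\le(4\delta)^{-1}(4\delta N)^j$.

Now let $|x|\le\Delta$. Then $F_{i,z}$ and $G_{i,z}-\chi_+$ are supported in $[-\frac78,\frac78]$, and their $C^r$ norms are bounded independently of $N$. We have $\int F_{i,z}=\int f_{l(i)}$. For $|t|\le\frac38$ we also have $\int_{-1}^1\chi_+(w-t)\,dw=1-t$ and $\int_{-1}^1\chi_+'(w-t)\,dw=1$. Since $k$ is centred, it follows that $\int(G_{i,z}-\chi_+)=0$. Both functions are thus admissible.

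Define $d_i:=\tilde u_i-u_i\tilde v_i/v_i$ on $I$. The terms containing $\beta$ cancel in the identity
$$d_i(z)=D_{G_{i,z}}(z)-D_{F_{i,z}}(z)\,\tilde v_i(z)/v_i(z).$$
Hence (A.1) and (A.5) yield
$$|d_i(z)-D_+(z)|\le C\varepsilon_1\quad\text{for }z\in I\text{ with }|z-z_i|\le\Delta.\tag{A.7}$$

Consider the functions $v_0d_0$ and $v_iv_{i+1}(d_{i+1}-d_i)$. By (A.7), they are bounded by $C\omega$ on $[z_0,z_1]$ and $[z_i,z_{i+1}]$, respectively. Each is a sum of at most four products of at most three of the functions in (A.6). By Lemma B.1 (ii), their $N$-th derivatives are bounded by $C(12\delta N)^N$ on $I$. As $2e<6$ and $12e<33$, Lemma B.1 (iii) bounds each of them on all of $I$ by
$$C\big\{(6L/\Delta)^N\omega+(33\delta L)^N\big\}.\tag{A.8}$$
We divide using (A.5) and add up at most $L/\Delta$ differences. This shows that a bound of the form (A.8) holds for every $d_i$ on $I$, and then for $D_+$ by (A.7). Since $\omega\le C$, the choice
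$$N=\max\big\{N_0,\ \lceil\log(1/\omega)/\log(6/(33\delta\Delta))\rceil\big\}$$
proves (A.4).

*Step 4: conclusion.* For general $\delta$, take $\Delta=c_0/100$ and $L=2\Delta$. Start from (A.3) and apply (A.4) successively to the intervals $[z_i,z_i+2\Delta]\cap J$, where $z_i=-R+i\Delta$, until $J$ is covered. This gives
$$\sup_J|D_+|\le C\varepsilon_1^{\kappa_0}\qquad\text{with }\kappa_0=\theta^{\lceil2R/\Delta\rceil}.$$
If $\delta<c_0/(96R)$, one application with $\Delta=\frac18$, $L=2R$ and $I=J$ suffices. Then $1-\theta=\log(96R)/\log(48/(33\delta))$, so the same bound holds with the exponent (2.4).

The reflection $(z,w,a)\mapsto(-z,-w,-a)$ gives the same bound for $D_-$. Since $P[1]\ge c_0$, (A.2) implies $\sup_J|\beta-c_\mu|\le C\varepsilon_1^{\kappa_0}$. Finally,
$$\mu[f_l]-c_\mu P[f_l]=D_{f_l}+(\beta-c_\mu)P[f_l].$$
The theorem follows from (A.1) on choosing $r$ with $\kappa_0r/(r+2)\ge\kappa$. □

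*Proof of Corollary 2.6.* Denote the two models by $(\varphi,P,Q)$ and $(\tilde\varphi,\tilde P,\tilde Q)$, and put $h=\varphi-\tilde\varphi$ and $\mu=\tilde Q-Q$. For bounded continuous $g$, compute $\mathbf E[(Y-\tilde\varphi(Z))g(Z)|W=w]$ in both models. This gives
$$\int g(a+bw)\,\mu(da,db)=\int(gh)(a+bw)\,P(da,db)\tag{A.9}$$
for almost every $w$, and by continuity for all $w$ in the support of $W$. By (2.1), $\mu[\chi]=hP[\chi]$ for admissible $\chi$. After rescaling $\mu$ and $h$, Theorem 2.4 with $\varepsilon=0$ and Assumption 2.1 show that $h$ is constant on $J$. Taking $g=1$ and $w=0$ in (A.9), we see that this constant is $\mu(\Theta)=0$.

To go beyond $J$ we use the support theorem of Strichartz (1982) and Boman and Quinto (1987). It states that if the Radon transform of a compactly supported distribution in the plane vanishes on an open, connected and unbounded set of lines, then the distribution vanishes on the union of those lines.

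For $0<w<1$ we have $A+Bw\ge-R$. By (A.9), the image of $\mu$ under $(a,b)\mapsto a+bw$ therefore vanishes on $(-\infty,R)$. The support theorem shows that $\mu$ vanishes on $\{a<R\}$. Negative $w$ give the same on $\{a>-R\}$. Hence $\mu=0$, and (A.9) yields $h(Z)=0$ almost surely. □

### Adaptive estimation

*Proof of Theorem 3.1.* Constants are uniform over $\mathcal P_p$. Let $S_h:=\mathbf E\hat S_h$ and $\Xi:=\sup_{h\in\mathcal W_1^\rho}\|\hat S_h-S_h\|_{L^2}$. We first show that $\mathbf E\,\Xi^2\le C/n$.

The part of $\hat S_h$ involving the $Y_i$ does not depend on $h$ and has pointwise variance at most $4\mathbf EY^2/n$. For the other part, let $\mathbb F$ be the centred empirical distribution function of $(Z,W)$. The identity
$$h(z)\mathbf 1\{z\le x\}=h(x)\mathbf 1\{z\le x\}-\int_{-\bar R}^xh'(t)\mathbf 1\{z\le t\}\,dt$$
shows that this part, once centred, has $L^2$ norm at most $C\rho\|\mathbb F\|_{L^2}$. As $\mathbf E\|\mathbb F\|^2_{L^2}\le C/n$, the claim follows.

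By (1.1b) we have $S_\varphi=S^Q$, and the pair $(\varphi,Q)$ is feasible in Step 1. Therefore
$$\|S^{\hat Q}-S_{\hat h}\|_{L^2}\le2\Xi+n^{-1/2}.$$
Put $\mu:=\hat Q-Q$ and $h:=\varphi-\hat h$. If $g(\bar R)=0$ and $\chi$ is admissible, then $g(z)\chi(w)=\iint g'(x)\chi'(y)\mathbf 1\{z\le x,w\le y\}\,dx\,dy$ on $\bar J\times[-1,1]$. With (2.1), this gives
$$\int g\,\big(\mu[\chi]-hP[\chi]\big)=\iint g'(x)\chi'(y)\,\big(S^{\hat Q}-S_{\hat h}\big)(x,y)\,dx\,dy .$$
The left side involves $g$ only on $[-\bar R+1,\bar R-1]$, so a fixed cut-off removes the restriction $g(\bar R)=0$. Hence $\mu/(2\sigma)$ and $h/(2\sigma)$ satisfy (2.3) with $\varepsilon=C(\Xi+n^{-1/2})$.

Let $\hat c:=\mu[1]/P[1]$, so that $|\hat c|\le4\sigma/c_0$, and let $r_l:=\hat Q[f_l]-Q[f_l]-\hat c\,t_l$. Theorem 2.4 and Jensen's inequality give
$$\mathbf E\max_l\sup_J r_l^2\le Cn^{-\kappa}.\tag{A.10}$$

Fix $z\in J$ and collect the quantities indexed by $l$ into vectors of $\mathbb R^q$. The value $x^*:=\varphi(z)-\hat c$ is feasible in Step 3, and its residual vector is
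$$\mathrm{res}=(\hat m-m)-x^*(\hat t-t)-r .$$
The residual of $\hat\varphi(z)$ is no longer than this one, so $|\hat\varphi(z)-x^*|\,|\hat t|\le2|\mathrm{res}|$. Since $|t|\ge c_0$, we obtain
$$c_0\,|\hat\varphi(z)-\varphi(z)+\hat c|\le2|\hat m-m|+4x_{\max}|\hat t-t|+2|r| .$$
Square, integrate over $J$, and apply (A.10) and Lemma B.3. □

## B Auxiliary results

**Lemma B.1.** *Let $N\ge1$.*

*(i) Let $k_{N,\eta}$ be the law of a sum of $N$ independent variables, each uniform on $[-\eta/N,\eta/N]$. For bounded smooth $f$ and $j\le N$, we have $\|(f*k_{N,\eta})^{(j)}\|_\infty\le(N/\eta)^j\|f\|_\infty$.*

*(ii) If $|F_i^{(j)}|\le C_i\gamma^j$ for $0\le j\le N$ and $1\le i\le m$, then $|(F_1\cdots F_m)^{(N)}|\le C_1\cdots C_m(m\gamma)^N$.*

*(iii) Let $0<\Delta\le L$, and let an interval $I$ of length at most $L$ contain the nodes $x_i=x_0+i\Delta/N$, $0\le i<N$. Let $\ell_i$ be their Lagrange polynomials. For $x\in I$ and $F\in C^N(I)$,*
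$$\sum_i|\ell_i(x)|\le\Big(\frac{2eL}\Delta\Big)^N,\qquad\Big|F(x)-\sum_i\ell_i(x)F(x_i)\Big|\le\Big(\frac{eL}N\Big)^N\sup_I|F^{(N)}| .$$

*Proof.* For (i), let each derivative fall on a different uniform factor, which turns that factor into a difference quotient of norm $N/\eta$. Part (ii) is the Leibniz formula. For (iii), we have $|\ell_i(x)|\le(LN/\Delta)^{N-1}/(i!\,(N-1-i)!)$. The sum is therefore at most $(2L/\Delta)^{N-1}N^N/N!$. The interpolation remainder is at most $L^N\sup_I|F^{(N)}|/N!$. Both bounds now follow from $N!\ge(N/e)^N$. □

**Lemma B.2.** *Let $R>11$, and let $P$ be uniform on the product of $J$ and a subinterval of $[0,2]$ containing $[b_-,b_+]$, where $b_-<b_+$. For $N\ge1$ put*
$$\pi_0:=\mathbf P(b_-\le B\le b_+),\qquad\Lambda_N:=\frac N{\pi_0}\Big(\frac{2eb_+}{b_+-b_-}\Big)^N .$$
*There is $c_1\in(0,1]$, depending only on $R,p,\rho,\sigma$, such that $\mathcal R_n(P)\ge c_1\alpha^2$ whenever $0<\alpha\le c_1/\Lambda_N$ and $n\alpha^2(2eb_+/R)^{2N}\le1$.*

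*Proof.* We imitate units that ignore the instrument by a signed combination of units that respond to it.

For $t\in[0,1)$, let $\ell_{i,t}$ be the Lagrange polynomials of the nodes $b_{i,t}=b_-+(i+t)(b_+-b_-)/N$, $0\le i<N$. Define $\lambda(b_{i,t}):=N\ell_{i,t}(0)/\pi_0$, and $\lambda:=0$ elsewhere. Then $\mathbf E[\lambda(B)F(B)]=\int_0^1\sum_i\ell_{i,t}(0)F(b_{i,t})\,dt$. Lemma B.1 (iii) on $[0,b_+]$ gives $|\lambda|\le\Lambda_N$ and
$$\big|\mathbf E[\lambda(B)F(B)]-F(0)\big|\le(eb_+/N)^N\sup|F^{(N)}| .\tag{B.1}$$

Fix a smooth odd function $H_0$ supported in $[-1,1]$, with $|H_0|\le1$ and $\int zH_0(z)\,dz\ne0$. Let $h:=\alpha\,H_0*k_{N,R/2}$. This function is odd, is supported in $[-R+4,R-4]$, and satisfies $|h^{(j)}|\le\alpha(2N/R)^j$ for $j\le N$. It belongs to $\mathcal W_p^\rho$ if $c_1$ is small. Since $\int zh(z)\,dz=\alpha\int zH_0(z)\,dz$, we have $\|h\|_\circ\ge c\alpha$.

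Let $\psi(u):=1/(\pi s\cosh(u/s))$, with $s$ so small that its fourth moment is at most $\sigma^4/2$. For complex $|\zeta|\le s$ we have $|\psi(u+\zeta)|\le C\psi(u)$. Cauchy's estimate then gives $|\psi^{(j)}(u)|\le j!\,C_2^j\psi(u)$ for all $j\ge1$ and some constant $C_2$.

In both hypotheses, $(U,A,B)$ is independent of $W$. Under the first, $\varphi=0$, and $U$ has density $\psi$ and is independent of $(A,B)$. Under the second, $\varphi=h$, and given $(A,B)=(a,b)$ the error has density
$$\psi(u)+\lambda(b)\{\psi(u+h(a))-\psi(u)\}.$$
This integrates to one, and it lies between $\psi/2$ and $3\psi/2$ if $c_1$ is small. Hence $\mathbf EU^4\le\sigma^4$. Moreover $\mathbf EU=-\mathbf E\lambda(B)\,\mathbf Eh(A)=0$.

The law of $(Z,W)$ is the same under both hypotheses. Given $(Z,W)=(z,w)$, the density of $Y$ under the first is $\psi(y)$. If $|z|>R-2$, then $h(Z)=h(A)=0$, and the density under the second is also $\psi(y)$.

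If $|z|\le R-2$, the conditional law of $B$ equals its marginal law, because $A$ is uniform on $J$. Put $u=y-h(z)$ and $F(b)=\psi(u+h(z-bw))-\psi(u)$. The two conditional densities then differ by $\mathbf E[\lambda(B)F(B)]-F(0)$. Expand $\psi$ in its Taylor series at $u$ and apply Lemma B.1 (ii) to the powers of $h$. This gives
$$|F^{(N)}|\le\psi(u)\sum_{j\ge1}(C_2\alpha)^j(2jN/R)^N\le C\alpha\,(2N/R)^N\psi(y),$$
where we used $j\le2^{j-1}$ and $2^N\alpha\le\Lambda_N\alpha\le c_1\le1/(2C_2)$.

By (B.1), the $\chi^2$-divergence for one observation is at most $C\alpha^2(2eb_+/R)^{2N}\le C/n$. The Kullback–Leibler divergence between the two samples is therefore bounded. The two-point inequality (Tsybakov, 2009, Theorem 2.2) completes the proof. □

**Lemma B.3.** *Uniformly over $\mathcal P_p$, we have $\mathbf E\|\hat t_l-t_l\|^2+\mathbf E\|\hat m_l-m_l\|^2\le Cn^{-2p/(2p+1)}$ in the norm of $L^2(\bar J)$.*

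*Proof.* Let $s$ be $t_l$ or $m_l$, and let $\xi$ be the corresponding variable in (3.1). With $\Sigma:=1+\rho+\sigma$ we have $\mathbf E\xi^4\le(2\Sigma)^4$. By (2.2), $s_k:=\mathbf E\hat s_k$ is the Fourier projection of $s$. The function $s$ is supported in $[-\bar R+1,\bar R-1]$ and has bounded $H^p(\mathbb R)$ norm, so $\|s-s_k\|^2\le Ck^{-2p}$.

Let $V_k:=\|\hat s_k-s_k\|^2$ and $a_k:=2\Sigma^2k/n$. Since $\bar R\ge3$, we have $\mathbf EV_k\le(2k+1)\mathbf E\xi^2/(2\bar Rn)\le a_k$. The penalty in (3.1) equals $8a_k$. By the definition of $\hat k$, for every dyadic $k\le n$,
$$\|\hat s_{\hat k}-s\|^2\le\|s_k-s\|^2+8a_k-8a_{\hat k}+2\|\hat s_{\hat k}-s_k\|\,V_{k\vee\hat k}^{1/2}.$$
Using $2xy\le x^2/4+4y^2$, we deduce
$$\tfrac12\|\hat s_{\hat k}-s\|^2\le\tfrac32\|s_k-s\|^2+16a_k+4\sum_{k'}(V_{k'}-2a_{k'})_+,\tag{B.2}$$
where $k'$ runs over the dyadic integers up to $n$.

Let $K_k$ be the Dirichlet kernel on $\bar J$, and let $X_i$ be the centred version of $\xi_iK_k(Z_i-\cdot)$. Then $V_k=\|n^{-1}\sum_iX_i\|^2$, and so
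$$\operatorname{Var}V_k\le n^{-3}\mathbf E\|X_1\|^4+2n^{-2}\mathbf E\langle X_1,X_2\rangle^2 .$$
The first expectation is at most $Ck^2$. For the second, let $\gamma(z)$ be the product of $\mathbf E[\xi^2|Z=z]$ and the density of $Z$, so that $\|\gamma\|^2\le\tau\mathbf E\xi^4$. Young's inequality gives
$$\mathbf E\langle X_1,X_2\rangle^2\le\iint K_k(z-z')^2\gamma(z)\gamma(z')\,dz\,dz'\le\|K_k\|^2\|\gamma\|^2\le Ck .$$
Hence $\operatorname{Var}V_k\le Ck/n^2$ for $k\le n$, and $\mathbf E(V_k-2a_k)_+\le\operatorname{Var}V_k/(4a_k)\le C/n$. The sum in (B.2) thus has expectation $O(n^{-1}\log n)$. Taking $k\asymp n^{1/(2p+1)}$ proves the lemma. □
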